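\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf The Minimum Communication for Time Coordination of Multiple UAVs over Switching Digraphs with Bounded In-Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much communication the second-order time-coordination law, with coupling gain $a$ and damping gain $b$, needs to reduce every initial coordination error of $n$ UAVs by a factor $\epsilon$. The topology may follow any preplanned sequence of digraphs in which each UAV listens to at most $\Delta$ others. Communication is the total time for which directed edges are active. Suppose that the graph of UAVs within radio range is connected and contains a triangle and the complete bipartite graph $K_{\Delta,\Delta}$. If $b^2<8a\Delta$, the minimum communication stays bounded as $\epsilon\to0$. If $b^2>8a\Delta$, it equals $\frac{n-1}{\eta}\ln\frac1\epsilon+O(1)$ for an explicit constant $\eta$, and every schedule that attains this value is bidirectional except for a bounded amount of communication. The lower bound comes from a determinant inequality for nonsymmetric time-varying Laplacians, for which $K_{\Delta,\Delta}$ is extremal. The additive constants depend on the network and the gains and are not estimated.
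\end{abstract}

\section{INTRODUCTION}
Cooperative missions such as sequential landing and simultaneous arrival require several UAVs to keep a common timetable in spite of disturbances. In the time-coordination framework \cite{xar,cic}, each UAV has a virtual time that fixes its desired position on a trajectory, and a decentralized second-order controller drives these times to agreement. The controller consumes bandwidth and energy whenever a link is active.

The analyses in \cite{xar,cic} require bidirectional links. Kang, Yoon, Cichella, Hovakimyan and Voulgaris \cite{kang} proposed a law that switches among jointly connected digraphs, and \cite{kang2} treats digraphs that are connected in an integral sense. One motivation of \cite{kang} was to save communication. It measures communication by the time integral of the number of active directed edges, and its simulation uses $77.17$ units over a directed network against $126.48$ over a bidirectional one. This compares two particular schedules. It leaves open how little communication any schedule can use, and whether the best schedules are directed.

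Related optimization problems have been studied for first-order agents. The best fixed symmetric weights under a budget solve a semidefinite program \cite{sun}. Optimal switching from a given initial state is studied with the maximum principle in \cite{ron}. In discrete time, de Bruijn digraphs are optimal when the number of neighbors is bounded \cite{del}, and exact agreement in finitely many steps is studied in \cite{shi,hen}. These results do not cover the second-order law. We know of no earlier sharp bound on its communication over arbitrary switching digraphs.

This paper makes three contributions, all for preplanned schedules with in-degree at most $\Delta$. Put
\begin{equation}\label{eta}
\begin{aligned}
r(\mu)&=\frac b2-\sqrt{\frac{b^2}4-a\mu},\\
\eta&=\frac{r(2\Delta)+2(\Delta-1)r(\Delta)}{2\Delta^2}.
\end{aligned}
\end{equation}
1) For $b^2\ge8a\Delta$, we prove that one unit of communication reduces the logarithm of the volume of coordination errors by at most $\eta$. This holds for every sequence of digraphs, and unreciprocated edges incur an explicit penalty.
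2) If the range graph is connected and contains a triangle and $K_{\Delta,\Delta}$, we construct bidirectional schedules that match this bound up to an additive constant for $b^2>8a\Delta$. For $b^2<8a\Delta$, the same construction reaches any accuracy with a bounded amount of communication.
3) For $b^2>8a\Delta$, we determine the exact tradeoff between convergence rate and average communication when all UAVs are within range and $2\Delta$ divides $n\ge3$.
Thus, at high accuracy and equal in-degree, the comparison suggested by \cite{kang} is reversed.

The proofs use three known tools. The determinant identity of Lemma~\ref{jost} is a form of the Jost--Pais formula \cite{jost,ges}. Lemma~\ref{ctrl} is in the spirit of San Martin's work on semigroups that act transitively on flag manifolds \cite{san}. The equalization of exponents in Theorem~\ref{rate} follows an idea of \cite{bv,bm}. We prove the versions that we need.

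Section~\ref{pre} collects notation and standard facts. Section~\ref{frame} recalls the coordination law, and Section~\ref{prob} states the problem. Section~\ref{main} contains the results and proofs, Section~\ref{num} evaluates them in an example, and Section~\ref{con} concludes.

\section{PRELIMINARIES}\label{pre}
\subsection{Graph Theory}
For a digraph on $\{1,\dots,n\}$ without self-loops, $A_{ij}=1$ if node $i$ listens to node $j$, and $A_{ij}=0$ otherwise. The diagonal matrix of in-degrees is $D$, and the Laplacian is $L=D-A$. The digraph is \emph{bidirectional} if $A=A^\top$. For an undirected edge $e=\{i,j\}$, we write $L_e=(e_i-e_j)(e_i-e_j)^\top$.

The graph $K_{\Delta,\Delta}$ has $2\Delta^2$ directed edges. Its nonzero Laplacian eigenvalues are $2\Delta$, once, and $\Delta$, with multiplicity $2\Delta-2$.

Let $d=n-1$. Fix $Q\in\R^{d\times n}$ with $Q1_n=0$ and $QQ^\top=I$, and put $\bar L=QLQ^\top$. Matrix norms are spectral norms.

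\subsection{Determinants and Matrix Groups}
We use the following facts from \cite{simon}. For a trace class operator $Z$, $\det(I+Z)$ is the product of $1+\lambda$ over the eigenvalues $\lambda$ of $Z$. It is multiplicative, and $\det(I+UV)=\det(I+VU)$ if $U$ is trace class and $V$ is bounded. If $Z$ is real with spectral radius below one, then $\det(I-Z)>0$ and
\begin{equation}\label{log}
-\ln\det(I-Z)=\sum_{k\ge1}\frac1k\tr Z^k .
\end{equation}
A positive semidefinite operator with a continuous kernel on a compact interval is trace class, and its trace is the integral of the kernel over the diagonal.

Let $GL^+$ be the group of real $d\times d$ matrices with positive determinant. Suppose that $Y_1,\dots,Y_m$ generate $\R^{d\times d}$ as a Lie algebra. Then the finite products of the matrices $e^{sY_i}$, $s\in\R$, fill $GL^+$, and the products with all $s\ge0$ have nonempty interior \cite{js}.

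\section{TIME-COORDINATED PATH-FOLLOWING FRAMEWORK}\label{frame}
UAV $i$ tracks the point $p_{d,i}(\gamma_i(t))$ on its planned trajectory, where $\gamma_i$ is its virtual time. The goal is that all virtual times agree and advance at a desired pace $\dot\gamma_d$. The controller of \cite{cic,kang} is
\begin{equation}\label{law}
\ddot\gamma=-b(\dot\gamma-\dot\gamma_d1_n)-aL(t)\gamma-\bar\alpha ,
\end{equation}
where $a,b>0$ and $\|\bar\alpha\|$ is bounded by the norm of the path-following error. The coordination error $\xi=(\xi_1,\xi_2)$, with $\xi_1=Q\gamma$ and $\xi_2=\dot\gamma-\dot\gamma_d1_n$, satisfies
\begin{equation}\label{err}
\begin{aligned}
\dot\xi_1&=Q\xi_2,\\
\dot\xi_2&=-aL(t)Q^\top\xi_1-b\xi_2-\bar\alpha-\ddot\gamma_d1_n .
\end{aligned}
\end{equation}
We regard $\bar\alpha$ and $\ddot\gamma_d$ as inputs. Let $\Phi(t)$ be the transition matrix of the unforced system from time $0$ to time $t$.

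Suppose that $\|\Phi(T)\|\le\epsilon<1$ and that the topology is repeated with period $T$. Variation of constants then gives
\[
\|\xi(t)\|\le\kappa_1\epsilon^{t/T}\|\xi(0)\|+\kappa_2\sup_{s\le t}\big(\|\bar\alpha(s)\|+|\ddot\gamma_d(s)|\big)
\]
for some $\kappa_1,\kappa_2$. This is the form of guarantee sought in \cite{kang}.

\section{PROBLEM FORMULATION: MINIMUM COMMUNICATION}\label{prob}
\begin{assumption}\label{a1}
The topology is a piecewise constant function of time, chosen without knowledge of $\xi$. We call it a \emph{schedule}. It may contain \emph{idle} intervals, in which no edge is active.
\end{assumption}
The switching law of \cite{kang} satisfies this assumption, since it is computed from an auxiliary system that does not involve $\gamma$.
\begin{assumption}\label{a2}
Each UAV listens to at most $\Delta$ others at any time, where $\Delta\ge1$ is an integer.
\end{assumption}
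\begin{assumption}\label{a3}
Edges may be activated, in either or both directions, between neighbors in an undirected range graph $\mathcal G$. This graph is connected and contains a triangle and a copy of $K_{\Delta,\Delta}$ as subgraphs.
\end{assumption}
The lower bounds do not use Assumption~\ref{a3}. It holds for the complete graph if $n\ge\max\{3,2\Delta\}$. For $\Delta=1$, it holds for every connected graph with a triangle.

For a schedule on $[0,T]$, define
\[
C=\int_0^T\sum_{i,j}A_{ij}\,dt,\qquad C_1=\int_0^T\sum_{i,j}A_{ij}(1-A_{ji})\,dt .
\]
The quantity $C$ is the amount of communication as defined in \cite{kang}, so a bidirectional link is charged twice. The quantity $C_1$ is the unreciprocated part of $C$.

\textit{Problem (Minimum-Communication Problem):} Determine the infimum $C^*(\epsilon)$ of $C$ over all $T$ and all schedules with $\|\Phi(T)\|\le\epsilon$, and describe the schedules that approach it.

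\section{MAIN RESULT}\label{main}
Define $Jx=(x,0)$ for $x\in\R^d$, and $P\xi=\xi_1+Q\xi_2/b$. Then $\|J\|=1$ and $\|P\|=\kappa:=\sqrt{1+b^{-2}}$. An idle interval of length $\theta$ has transition matrix $JP+O(e^{-b\theta})$. We call
\[
M=P\,\Phi(T)J
\]
the \emph{reduced matrix} of a schedule on $[0,T]$. It maps the initial offsets between the virtual times to the offsets that remain if communication stops at time $T$.

\subsection{A Lower Bound for All Digraphs}
For $4a\mu<b^2$, put
\[
\omega_\mu=\sqrt{b^2/4-a\mu},\qquad g_\mu(t)=\frac{e^{-\omega_\mu|t|}}{2\omega_\mu}.
\]
The Fourier transform of $g_\mu$ is $(\zeta^2+\omega_\mu^2)^{-1}$. Let $g_\mu^{*k}$ denote the $k$-fold convolution. Taking Fourier transforms gives
\begin{align}
\sum_{k\ge1}(a\mu)^{k-1}g_0^{*k}&=g_\mu\qquad(\mu\ge0),\label{f1}\\
\sum_{k\ge1}\frac{(a\nu)^k}{k}g_\mu^{*k}(0)&=r(\mu+\nu)-r(\mu)\label{f2}
\end{align}
for $a|\nu|\le\omega_\mu^2$. For \eqref{f2}, we used $\frac1{2\pi}\int_\R\ln\frac{\zeta^2+p^2}{\zeta^2+q^2}\,d\zeta=p-q$ for $p,q\ge0$.

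Let $\Gamma$ be the operator on $L^2([0,T];\R^n)$ with kernel $g_0(t-s)I$. It is positive semidefinite, hence trace class. We identify matrix functions with multiplication operators.

\begin{lemma}\label{jost}
Let $L(t)$ be any bounded, piecewise constant $n\times n$ matrix function. Let $X$ solve $\ddot X+b\dot X+aLX=0$ with $X(0)=I$ and $\dot X(0)=0$. Put $N=X(T)+\dot X(T)/b$. Then
\[
\det N=\det(I-a\Gamma L).
\]
If $L(t)$ is a Laplacian for all $t$, then $\det M=\det N$.
\end{lemma}
\begin{proof}
Let $E$ map a vector to the corresponding constant function, so that $E^*$ is integration over $[0,T]$. Let $V$ be the Volterra operator with kernel $(1-e^{-b(t-s)})/b$ for $s<t$. Integrating the differential equation gives
\[
X=(I+aVL)^{-1}E,\qquad N=I-\tfrac abE^*LX .
\]
The operator $W=b^{-1}EE^*-V$ has kernel $b^{-1}e^{-b\max\{t-s,0\}}$. Conjugation by the multiplication operator $e^{bt/2}$ turns $W$ into $\Gamma$ and leaves $L$ unchanged. In particular, $W$ and $V$ are trace class.

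The Volterra operator $VL$ has no nonzero eigenvalue, so $\det(I+aVL)=1$. Therefore
\begin{align*}
\det N&=\det\big(I-\tfrac ab(I+aVL)^{-1}EE^*L\big)\\
&=\det(I-aWL)=\det(I-a\Gamma L).
\end{align*}
For a Laplacian, $N1_n=1_n$ and $M=QNQ^\top$, so $\det M=\det N$.
\end{proof}

\begin{theorem}\label{lower}
Let Assumptions~\ref{a1} and \ref{a2} hold.

a) If $b^2\ge8a\Delta$, every schedule on $[0,T]$ satisfies
\begin{equation}\label{bound}
(n-1)\ln\frac1{\kappa\|\Phi(T)\|}\le-\ln\det M\le\eta C-\beta C_1,
\end{equation}
where $\eta$ is given by \eqref{eta} and $\beta=a^2/(16\omega_\Delta^3)$.

b) If $b^2\ge4a\Delta$ and the union of the digraphs used has no directed cycle, then \eqref{bound} holds with $r(\Delta)C/\Delta$ as its right-hand side.
\end{theorem}
\begin{proof}
We show below that $\det M>0$. The first inequality in \eqref{bound} then follows from $\det M\le\|M\|^d\le(\kappa\|\Phi(T)\|)^d$. For the second, we treat the in-degrees and the directed cycles separately.

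\emph{Step 1: the in-degrees.} Let $b^2\ge4a\Delta$. The operator $a\Gamma D$ maps $L^2$ into $L^\infty$. Since $\int_\R g_0=\omega_0^{-2}$ and $T$ is finite, its norm on $L^\infty$ is less than $a\Delta/\omega_0^2\le1$. Its spectral radius is therefore below one.

The trace of $(\Gamma D)^k$ is a sum over $i$ of cyclic integrals of the factors $g_0(t_l-t_{l+1})D_{ii}(t_l)$. Bound $k-1$ of the degrees by $\Delta$, and extend the corresponding integrals to $\R$. This gives
\[
\tr(\Gamma D)^k\le\Delta^{k-1}g_0^{*k}(0)\,C .
\]
By \eqref{log} and \eqref{f2},
\begin{equation}\label{deg}
-\ln\det(I-a\Gamma D)\le\frac{r(\Delta)}{\Delta}\,C .
\end{equation}
If the union of the digraphs is acyclic, one ordering of the nodes makes every $L(t)$ triangular. Then $\det N$ does not change when $L$ is replaced by $D$. Lemma~\ref{jost} and \eqref{deg} prove b).

\emph{Step 2: the cycles.} Let $b^2\ge8a\Delta$. Factor
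\[
I-a\Gamma L=(I-a\Gamma D)(I+a\Gamma_DA),
\]
where $\Gamma_D=(I-a\Gamma D)^{-1}\Gamma=\sum_{k\ge0}(a\Gamma D)^k\Gamma$. The kernel of $\Gamma_D$ is a diagonal matrix. By \eqref{f1}, its diagonal entries lie between $0$ and $g_\Delta(t-s)$. The row sums of $A(t)$ are at most $\Delta$. As in Step~1, the spectral radius of $a\Gamma_DA$ is less than $a\Delta/\omega_\Delta^2$, which is at most one because $b^2\ge8a\Delta$.

All traces $\tr(\Gamma_DA)^k$ are nonnegative. Hence the odd terms in \eqref{log} can be discarded:
\begin{equation}\label{even}
-\ln\det(I+a\Gamma_DA)\le\sum_{k\text{ even}}\frac{a^k}k\tr(\Gamma_DA)^k .
\end{equation}
With $t_{k+1}=t_1$, the trace on the right is at most
\[
\int_{[0,T]^k}\tr\big(A(t_1)\cdots A(t_k)\big)\prod_{l=1}^kg_\Delta(t_l-t_{l+1})\,dt_1\cdots dt_k .
\]
The matrix trace counts closed walks whose $l$th edge is active at time $t_l$. There are $\sum_{i,j}A_{ij}(t_1)$ choices for the first edge. Each of the next $k-2$ edges has at most $\Delta$ choices, and the last edge is determined. Thus
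\begin{equation}\label{walk}
\tr(\Gamma_DA)^k\le\Delta^{k-2}g_\Delta^{*k}(0)\,C .
\end{equation}

\emph{Step 3: unreciprocated edges.} We improve \eqref{walk} for $k=2$. Note that $g_\Delta^{*2}(0)=\int_\R g_\Delta^2=1/(4\omega_\Delta^3)$. Let $H$ be convolution on $L^2(\R)$ with $g_\Delta^2/\int_\R g_\Delta^2$, that is, with $\omega_\Delta e^{-2\omega_\Delta|t|}$. The Fourier transform of this function lies in $(0,1]$, so $0\le H\le I$.

For a pair $\{i,j\}$, let $u=A_{ij}$ and $v=A_{ji}$, extended by zero outside $[0,T]$. Then
\begin{align*}
2\langle u,Hv\rangle&=\tfrac12\langle u+v,H(u+v)\rangle-\tfrac12\langle u-v,H(u-v)\rangle\\
&\le\|u\|^2+\|v\|^2-\tfrac12\|u-v\|^2 .
\end{align*}
Since $u$ and $v$ take only the values $0$ and $1$, summing over the pairs gives
\[
\tr(\Gamma_DA)^2\le g_\Delta^{*2}(0)\,(C-C_1/2).
\]
This lowers the bound for the $k=2$ term of \eqref{even} by $\beta C_1$.

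Finally, average \eqref{f2} over $\nu=\pm\Delta$ with $\mu=\Delta$ to sum the even terms. We obtain
\[
-\ln\det(I+a\Gamma_DA)\le\frac{r(2\Delta)-2r(\Delta)}{2\Delta^2}\,C-\beta C_1 .
\]
Adding \eqref{deg} and applying Lemma~\ref{jost} proves a).
\end{proof}

\begin{remark}
The proof indicates what an efficient topology looks like. Every active UAV should use all $\Delta$ channels, no closed walk should have odd length, and every walk of odd length should close in one more step. The bidirectional graph $K_{\Delta,\Delta}$ has all three properties.
\end{remark}

\subsection{Schedules that Attain the Bound}
A fixed copy of $K_{\Delta,\Delta}$ contracts volume efficiently, but it leaves most error directions untouched. We now show that single links can rotate every direction into the contracted ones at a bounded cost.

Let $\mathcal S$ be the set of finite products of the matrices $e^{-s\bar L_e}$, with $s\ge0$ and $e$ an edge of $\mathcal G$. The \emph{length} of such a product is the sum of its parameters $s$. Every element of $\mathcal S$ has norm at most one.

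\begin{lemma}\label{ctrl}
If $\mathcal G$ is connected and contains a triangle, then every matrix in $GL^+$ is a positive multiple of an element of $\mathcal S$.
\end{lemma}
\begin{proof}
We identify $\R^d$ with the vectors in $\R^n$ of sum zero. Label the nodes so that $1,2,3$ form a triangle and the subgraph $\mathcal G_m$ induced by $\{1,\dots,m\}$ is connected for every $m$. Put $\alpha=e_1-e_2$.

\emph{Step 1: there is $s_0$ such that every $x\ne0$ is mapped to a multiple of $\alpha$ by a product of length at most $s_0$.}

Let $x\neq0$ be supported on $\mathcal G_m$, with $m\ge3$. A connected graph that is not a path has at least three nodes whose individual removal leaves it connected. Indeed, it is either a cycle or has a spanning tree with three leaves. In $\mathcal G_m$, node $m$ is one such node. Let $i$ and $j$ be two others.

Averaging the entries over a connected subgraph is a limit of products that use only its edges. Since $x\ne0$, some edge of a spanning tree of $\mathcal G_m$ splits the nodes into two parts with nonzero sums. Average over the part that contains $m$. Entry $m$ now has a value $y\ne0$. Next, average successively over $\mathcal G_m-m$, $\mathcal G_m-i$ and $\mathcal G_m-j$. Entry $m$ becomes $-y/(m-1)^3$.

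Hence products on $\mathcal G_m$ can give entry $m$ either sign. This is an open condition on $x$, so finitely many products suffice for all unit vectors $x$. Either entry $m$ is already zero, or it passes through zero along the flow of one of these products. Stopping there leaves a nonzero vector supported on $\mathcal G_{m-1}$. Repeating this for $m=n,\dots,3$ proves the claim.

\emph{Step 2: there is $K_0$ such that for every $w\in GL^+$, some $w'\in\mathcal S$ makes the condition number of $w'w$ at most $K_0$.}

Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $w$, and let $u$ be a unit left singular vector for $\sigma_1$. Put $\vartheta=\sigma_d/\sigma_1$ and
\[
W_u=I-(1-\vartheta)uu^\top,\qquad W_\alpha=I-\tfrac12(1-\vartheta)\alpha\alpha^\top .
\]
Then $W_\alpha\in\mathcal S$. By Step~1, choose $h\in\mathcal S$ of length at most $s_0$ with $hu\in\R\alpha$.

The matrix $Y=W_\alpha hW_u^{-1}$ satisfies $Yu=hu$, and its restriction to $u^\perp$ has norm at most one. Thus $\|Y\|\le2$. Also $\det Y=\det h\ge e^{-2s_0}$. So $\|Y\|$ and $\|Y^{-1}\|$ are bounded by a constant $K$ that does not depend on $w$.

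Now $W_\alpha hw=YW_uw$, and $W_uw$ has singular values $\sigma_2,\dots,\sigma_d,\sigma_d$. Those of $W_\alpha hw$ agree with this list within a factor $K$. After $d-1$ repetitions, all singular values are within a factor $K^{d-1}$ of $\sigma_d$.

\emph{Step 3: inverses.} Let $\Sigma$ be the set of positive multiples of elements of $\mathcal S$, and fix $g\in\mathcal S$. By Step~2, we can choose $w_0=I$ and $w_{m+1}\in\Sigma gw_m$ with determinant one and bounded condition number. This sequence has a convergent subsequence in $GL^+$. Hence $w_{m'}w_m^{-1}$ is arbitrarily close to $I$ for suitable $m'>m$. These matrices belong to $\Sigma g$, so $g^{-1}$ lies in the closure of $\Sigma$.

\emph{Step 4: conclusion.} For adjacent edges $\{i,j\}$ and $\{j,k\}$, put $p=e_i-e_j$ and $q=e_j-e_k$. Then
\begin{align*}
[pp^\top,qq^\top]&=qp^\top-pq^\top,\\
[pp^\top,pq^\top-qp^\top]&=2(pq^\top+qp^\top)+2pp^\top .
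\end{align*}
So the Lie algebra generated by the $\bar L_e$ contains $(p+q)(p+q)^\top$, which belongs to the pair $\{i,k\}$. By connectivity, it contains the matrices of all pairs. These span the symmetric matrices on $\R^d$, whose brackets span the skew-symmetric ones. The Lie algebra is therefore $\R^{d\times d}$.

By Step~3 and Section~\ref{pre}, $\Sigma$ is dense in $GL^+$ and contains a nonempty open set $O$. For any $w\in GL^+$, the open set $wO^{-1}$ meets $\Sigma$. Thus $w\in\Sigma O\subset\Sigma$.
\end{proof}

\begin{theorem}\label{upper}
Let Assumptions~\ref{a1}--\ref{a3} hold. There is a constant $B=B(\mathcal G,\Delta,a,b)$ with the following property. For every $\epsilon\in(0,1/3]$, some bidirectional schedule with at most $B$ switches and duration $T\le B\ln(1/\epsilon)$ satisfies $\|\Phi(T)\|\le\epsilon$ and
\[
C\le\begin{cases}
B,&b^2<8a\Delta,\\[2pt]
\frac{n-1}\eta\ln\frac1\epsilon+B\big(1+\ln\ln\frac1\epsilon\big),&b^2=8a\Delta,\\[2pt]
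\frac{n-1}\eta\ln\frac1\epsilon+B,&b^2>8a\Delta .
\end{cases}
\]
\end{theorem}
\begin{proof}
Let $x$ solve $\ddot x+b\dot x+a\mu x=0$ with $x(0)=1$ and $\dot x(0)=0$, and put $f_\mu=x+\dot x/b$. A \emph{pulse} holds one bidirectional topology for a time $\tau$. Its reduced matrix has the eigenvectors of $\bar L$, with eigenvalue $f_\mu(\tau)$ in place of $\mu$.

We have $f_0\equiv1$. The function $f_2$ is continuous, starts at $1$ and tends to $0$, so it takes every value in $(0,1]$. Hence each $e^{-s\bar L_e}$ is the reduced matrix of a pulse on the single link $e$.

Run $m$ pulses with reduced matrices $M_1,\dots,M_m$, and place idle intervals of length $\theta$ before, between and after them. The transition matrix is
\begin{equation}\label{concat}
JM_m\cdots M_1P+O(e^{-b\theta}).
\end{equation}
For fixed $m$, the error is uniform in the pulse lengths, because the transition matrices of a fixed bidirectional topology are bounded in time.

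Let $F(\tau)$ be the reduced matrix of a pulse on one copy of $K_{\Delta,\Delta}$. It has an orthonormal eigenbasis $v_1,\dots,v_d$ that does not depend on $\tau$, and
\[
\det F(\tau)=f_{2\Delta}(\tau)f_\Delta(\tau)^{2\Delta-2}.
\]
Define $Z$ by $Zv_i=v_{i+1}$ for $i<d$ and $Zv_d=(-1)^{d-1}v_1$. Then $\det Z=1$. By Lemma~\ref{ctrl}, $cZ\in\mathcal S$ for some $c\in(0,1]$. So $cZ$ is the product of the reduced matrices of a fixed sequence of single-link pulses.

Run the pulse on $K_{\Delta,\Delta}$ followed by this sequence, and do so $d$ times. Each basis vector meets each eigenvalue of $F(\tau)$ exactly once, so
\[
\big(cZF(\tau)\big)^d=\pm c^d\det F(\tau)\,I .
\]
Take $\theta$ to be a sufficiently large constant times $\ln(1/\epsilon)$. Then \eqref{concat} gives
\[
\|\Phi(T)\|\le\kappa|\det F(\tau)|+\epsilon/2,\qquad C=2\Delta^2d\,\tau+O(1).
\]

If $b^2<8a\Delta$, then $f_{2\Delta}$ oscillates. We take $\tau$ to be its first zero, which does not depend on $\epsilon$.

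If $b^2>8a\Delta$, then $f_\mu(\tau)=O(e^{-r(\mu)\tau})$ for $\mu\in\{\Delta,2\Delta\}$. Hence $\det F(\tau)=O(e^{-2\Delta^2\eta\tau})$, and it suffices to take $2\Delta^2\eta\tau=\ln(1/\epsilon)+O(1)$.

If $b^2=8a\Delta$, then $f_{2\Delta}(\tau)=(1+b\tau/4)e^{-b\tau/2}$. The extra factor increases the required $\tau$ by $O(1+\ln\ln(1/\epsilon))$.
\end{proof}

The two theorems solve the minimum-communication problem.

\begin{corollary}\label{cor}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $\epsilon\to0$.

a) $C^*(\epsilon)$ is bounded if and only if $b^2<8a\Delta$.

b) If $b^2\ge8a\Delta$, then $C^*(\epsilon)\sim\frac{n-1}\eta\ln\frac1\epsilon$. Any schedules that reach accuracy $\epsilon$ with $C\sim C^*(\epsilon)$ have $C_1/C\to0$.

c) If $b^2>8a\Delta$, then $C^*(\epsilon)=\frac{n-1}\eta\ln\frac1\epsilon+O(1)$. Any schedules that reach accuracy $\epsilon$ with $C=C^*(\epsilon)+O(1)$ have $C_1=O(1)$.
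\end{corollary}
\begin{proof}
Theorem~\ref{lower} gives $\eta C-\beta C_1\ge(n-1)\ln(1/(\kappa\epsilon))$ when $b^2\ge8a\Delta$. Combine this with Theorem~\ref{upper}.
\end{proof}

\begin{remark}
For $b^2<8a\Delta$, repeating the schedule of Theorem~\ref{upper} gives exponential convergence at rate at least $1/B$. Its period is of order $\ln(1/\epsilon)$, so its average communication can be made arbitrarily small. If also $b^2\ge4a\Delta$, Theorem~\ref{lower}-b) shows that no acyclic network can do this.
\end{remark}

\subsection{Convergence Rate versus Communication}
The schedules above spend much of their time idle. We finally show that the same efficiency is available at full speed. For a schedule on $[0,\infty)$, let $C(t)$ be the communication up to time $t$, and put
\[
\lambda=\limsup_{t\to\infty}\frac{-\ln\|\Phi(t)\|}t,\qquad \bar C=\limsup_{t\to\infty}\frac{C(t)}t .
\]

\begin{theorem}\label{rate}
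Let Assumptions~\ref{a1}--\ref{a3} hold and $b^2>8a\Delta$. Every schedule satisfies $\lambda\le\eta\bar C/(n-1)$.

Conversely, suppose that $\mathcal G$ contains $p$ node-disjoint copies of $K_{\Delta,\Delta}$, and let $0<c\le2p\Delta^2$. Then there are periodic bidirectional schedules with $(\bar C,\lambda)$ arbitrarily close to $(c,\eta c/(n-1))$.

In particular, if $\mathcal G$ is complete and $2\Delta$ divides $n$, the supremum of $\lambda$ over all schedules is $n\Delta\eta/(n-1)$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{lower}, and the last assertion follows from the others because $\bar C\le n\Delta$. It suffices to prove the converse for $c=2p\Delta^2$. Smaller values are obtained by running many periods and then an idle interval of proportional length, since idle transition matrices are bounded.

Under a bidirectional schedule, $1_n^\top\xi_2$ decouples and decays at rate $b$. We discard it and use the coordinates $x=\xi_1$ and $y=\dot x+bx/2$. After multiplication by $e^{bt/2}$, they satisfy
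\begin{equation}\label{ham}
\dot x=y,\qquad \dot y=\big(\tfrac{b^2}4I-a\bar L(t)\big)x .
\end{equation}
The last matrix is positive definite, because $\|\bar L\|\le2\Delta$. In these coordinates, $P(x,y)=x/2+y/b$ and $Jx=(x,bx/2)$.

Let $g$ be the unscaled transition matrix of a bidirectional schedule of duration $T>0$. Let $\ell_1\ge\dots\ge\ell_{2d}$ be the numbers $T^{-1}\ln|\nu|$ for its eigenvalues $\nu$, and put $s_i=\ell_1+\dots+\ell_i$. Let $\mathcal K$ be the closure of the set of all points $(\ell,C/T)$ obtained in this way. The set $\mathcal K$ is compact.

\emph{Step 1: a spectral gap can be reduced.} Suppose that $\ell_j>\ell_{j+1}$ for some $j<d$. We claim that $\mathcal K$ contains a point $(\ell',C/T)$ with
\begin{equation}\label{improve}
s_i'\le s_i\ \text{ for all }i,\qquad s_j'\le s_j-\tfrac12(\ell_j-\ell_{j+1}).
\end{equation}

The form $q=x^\top y$ increases strictly along nonzero solutions of \eqref{ham}. So $e^{bT/2}g$ has no eigenvalue of modulus one, and $q$ is positive definite on its expanding subspace and negative definite on its contracting subspace. Since $q$ has signature $(d,d)$, both subspaces have dimension $d$. The same holds for $g^\top$, because the transposed generators of \eqref{ham} also increase $q$.

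Let the columns of $U$ and $V$ be bases of the invariant subspaces of $g$ and $g^\top$ for the $j$ eigenvalues of largest modulus. The form $q$ is positive definite on both subspaces, while $q\le0$ on $\ker P$ and on $\ker J^\top$. Hence $PU$ and $J^\top V$ have rank $j$. As $j<d$, the function $\det(V^\top JYPU)$ takes both signs for $Y\in GL^+$.

By Lemma~\ref{ctrl} and \eqref{concat}, a positive multiple of $JYP$ is a limit of transition matrices of bidirectional schedules. These transition matrices form a path-connected set, since all durations can be shrunk to zero. So one of them, say $h$, satisfies $\det(V^\top hU)=0$.

Consider the schedules with transition matrices $g^mhg^m$. Their durations are $2mT+O(1)$, and their average communication tends to $C/T$. For every $i$, the $i$th exterior power satisfies
\[
\|\wedge^i(g^mhg^m)\|\le e^{2mT(s_i+o(1))}.
\]
The matrix $\wedge^jg$ has a simple dominant eigenvalue of modulus $e^{Ts_j}$. Its other eigenvalues have modulus at most $e^{T(s_j-\ell_j+\ell_{j+1})}$. If $\Pi$ is the dominant spectral projection, then $\Pi(\wedge^jh)\Pi$ is a multiple of $\det(V^\top hU)$, and so it vanishes. Therefore
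\[
\|\wedge^j(g^mhg^m)\|\le e^{mT(2s_j-\ell_j+\ell_{j+1}+o(1))}.
\]
Spectral radii are bounded by norms. Any limit point as $m\to\infty$ thus satisfies \eqref{improve}.

\emph{Step 2: minimization.} The constant schedule on the $p$ copies of $K_{\Delta,\Delta}$ has $C/T=c$ and $s_d=-\eta c$. Among the points of $\mathcal K$ with last coordinate $c$ and $s_d\le-\eta c$, choose one, $(\ell^*,c)$, that minimizes $s_1+\dots+s_d$.

Suppose that $\ell^*_j>\ell^*_{j+1}$ for some $j<d$. Apply Step~1 to schedules that approach this point, and pass to a limit in $\mathcal K$. This yields an admissible point with a smaller sum, a contradiction. Hence
\[
\ell_1^*=\dots=\ell_d^*\le-\eta c/d .
\]
A schedule repeated periodically has $\lambda=-\ell_1$ and $\bar C=C/T$. The schedules that approach $(\ell^*,c)$, together with the upper bound, prove the converse.
\end{proof}

\begin{remark}\label{limits}
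The upper bounds are asymptotic in the accuracy. We do not estimate $B$, the periods in Theorem~\ref{rate}, or the resulting constants $\kappa_1,\kappa_2$. The constructions rely on exact gains and precise switching times, and they do not enforce bounds on $\dot\gamma_i$ or $\ddot\gamma_i$. A directed schedule may therefore still be cheaper at moderate accuracy, and there is no conflict with the simulation in \cite{kang}.
\end{remark}

\section{NUMERICAL EXAMPLE}\label{num}
We evaluate the formulas for $n=5$ and $a=0.75$, as in \cite{kang}, with $\Delta=1$ and a range graph that is connected and contains a triangle. Here $\eta=r(2)/2$. Table~\ref{tab} lists the limiting communication per unit of $\ln(1/\epsilon)$. No simulation is involved.

The first column is the optimum over all digraphs, from Corollary~\ref{cor}. The second is the bound $(n-1)/(\eta-\beta)$ for schedules that never activate both directions of a link at once. The third is the bound $(n-1)/r(1)$ for acyclic networks. It is attained by a fixed directed spanning tree, which has $n-1$ edges and rate $r(1)$.

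\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|c|}
\hline
$b$ & Optimum (bidirectional) & One-way only & Acyclic\\
\hline
$1.82$ & $0$ & not determined & $6.34$\\
$2.5$ & $8.00$ & $\ge8.84$ & $11.47$\\
$4$ & $19.10$ & $\ge19.66$ & $20.28$\\
\hline
\end{tabular}
\caption{Communication per unit of $\ln(1/\epsilon)$ as $\epsilon\to0$.}\label{tab}
\end{table}

The value $b=1.82$ is the one used in \cite{kang}, and it lies in the range $4a\le b^2<8a$. At these gains, every acyclic network of in-degree one needs communication that grows like $\ln(1/\epsilon)$. A bidirectional schedule needs only a fixed sequence of pulses, and higher accuracy comes from longer silences between them. For $b^2\ge8a$, the ratio of the acyclic cost to the optimum is $r(2)/(2r(1))$. It equals $1+1/\sqrt2$ at the threshold and tends to one as the damping grows.

\section{CONCLUSION}\label{con}
We determined the minimum communication of the time-coordination law over all preplanned digraph schedules of in-degree at most $\Delta$, for connected range graphs that contain a triangle and $K_{\Delta,\Delta}$. It is bounded in the accuracy when $b^2<8a\Delta$. Otherwise it grows like $\frac{n-1}\eta\ln\frac1\epsilon$, and only asymptotically bidirectional schedules attain it. The size of the additive constant and the optimum under state-dependent switching are not settled here.

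\end{document}
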